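# Diverse ReLU Networks Have No Spurious Stationary Points, Uniformly and at the Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Liang and Song proposed that a one-hidden-layer ReLU network has no spurious stationary points among weights of small discrepancy. Stationary points depend on the sample, so this requires a singular value bound that holds for all diverse weights at once. Their argument, like the sharp bounds proved since, treats weights that are independent of the sample.

We prove the uniform statement for $m$ spherical inputs in dimension $d$, with $d\le m\le\mathrm{poly}(d)$. With high probability, the training loss is at most $\mathrm{poly}(m)$ times the squared gradient norm at every weight configuration whose squared $L_2$ discrepancy is at most $c\min\{d/m,d^{-2}\}$. At width of order $m/d+d$, the same holds on an explicit, data-independent set containing most weights. Both thresholds are optimal up to constants. At width of order $m$ we also exclude non-differentiable local minima from such a set. For fixed weights we obtain the optimal order of the smallest singular value, and raise the admissible squared discrepancy from about $d/m^2$ to the optimal $d/m$.

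## 1 Introduction

A network with one hidden layer of $n$ rectified linear units computes
$$f(x)=\sum_{k=1}^n v_k\sigma(w_k^\top x),\qquad \sigma(t)=\max\{t,0\}.$$
It is trained by applying a gradient method to
$$L=\frac1{2m}\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Such losses have bad local minima [YSJ19]. Is there a property of the weights alone that rules them out, however the weights were obtained? How wide must the network be for most weights to have it?

Xie, Liang and Song [XLS17] suggested diversity of the units, measured by geometric discrepancy. The difficulty is that trained weights have $nd\ge m$ degrees of freedom with which to adapt to the sample. We show that diversity survives this adaptation.

- We bound the loss by the gradient simultaneously for all diverse weights, all widths and all labels. The required discrepancy and width are optimal up to constants.
- Under a stronger discrepancy condition we cover every local minimum, including those on kinks of the activation.
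- For a single deterministic configuration, we obtain the optimal factor $m/n$ at the optimal discrepancy.

## 2 Related work

Soudry and Carmon [SC16] showed that differentiable local minima have zero loss when the activations are perturbed by noise. Soudry and Hoffer [SH17] bounded the volume of the regions containing differentiable minima of large error. Karhadkar et al. [KMTM23] showed that most activation regions, by count or by volume, contain no bad differentiable minimum. They treated non-differentiable minima for scalar inputs. In these results the exceptional regions may depend on the sample and may contain diverse weights.

For random weights independent of the sample, Montanari and Zhong [MZ22] showed that the Jacobian has smallest singular value of order $\sqrt n$ once $nd\ge m\,\mathrm{polylog}(m)$. Karhadkar, Murray and Montúfar [KMM24] need only one logarithm. These proofs use independence of the units, and perturbation arguments extend such bounds only to a neighbourhood of the initialization [OS20]. Uniformity can be obtained by controlling every kernel entry through the $L_\infty$ discrepancy, but that route needs width about $m^2$.

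The closest work is [XLS17]. Remark 3 compares the statements.

## 3 Problem setting and preliminaries

Fix an integer $\ell\ge1$. Throughout, $d\le m\le d^\ell$ and $d$ is sufficiently large in terms of $\ell$. The positive constants $c,C$ depend only on $\ell$. Put $j=2\ell+1$.

The inputs are $x_i=g_i/\|g_i\|$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d$. We take $v_k\in\{\pm1\}$ and $w_k\ne0$, and set $\mathcal F_W=\{W:\sum_k\|w_k\|\le C_W\}$. Statements about test error assume i.i.d. pairs $(x_i,y_i)$ with $|y_i|\le Y$. Elsewhere the labels are arbitrary. We use standard concentration, symmetrization, contraction and VC inequalities [V18].

### 3.1 First order condition

Let $\sigma'(t)=\mathbb 1[t>0]$. The extended feature matrix $D\in\mathbb R^{nd\times m}$ has blocks $v_k\sigma'(w_k^\top x_i)x_i$. With $r_i=(f(x_i)-y_i)/m$, the gradient is $\partial L/\partial W=Dr$. Writing $s_q$ for the $q$-th largest singular value, we get
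$$L=\frac m2\|r\|^2\le\frac{m}{2s_m(D)^2}\Big\|\frac{\partial L}{\partial W}\Big\|^2.\tag{1}$$

A *gate matrix* of $W$ is any $\Theta=(\theta_{ki})\in[0,1]^{n\times m}$ with $\theta_{ki}=\sigma'(w_k^\top x_i)$ whenever $w_k^\top x_i\neq0$. Call $W$ *critical* if some gate matrix satisfies
$$\sum_i r_i\theta_{ki}x_i=0\quad\text{for every }k.\tag{2}$$
By Clarke's sum and chain rules [C83], every Clarke stationary point is critical. In particular, so is every local minimum.

Gates and $D$ depend only on the directions of the units, so we normalize $\|w_k\|=1$ when studying them. Let $\mathbb E_k$ denote the average over units, and let $\mathcal H$ be $\mathbb R^n$ with inner product $\mathbb E_ka_kb_k$. The columns $\theta_i$ of $\Theta$ are viewed in $\mathcal H$. For $I\subseteq[m]$, the submatrix $\Theta_I$ is viewed as a map $\mathbb R^I\to\mathcal H$.

### 3.2 Weight discrepancy

The slice $S_{xx'}=\{w\in\mathbb S^{d-1}:w^\top x\ge0,\ w^\top x'\ge0\}$ has normalized area $\kappa(x^\top x')$, where $\kappa(t)=\frac14+\frac{\arcsin t}{2\pi}$. Let $\nu$ be the empirical measure of the unit directions minus the uniform measure. Following [XLS17], define
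$$L_\infty(W)=\sup_{x,x'}|\nu(S_{xx'})|,\qquad L_2(W)^2=\mathbb E_{x,x'}\,\nu(S_{xx'})^2 ,$$
with $x,x'$ independent and uniform. Fubini's theorem gives their closed form
$$L_2(W)^2=\iint\kappa(w^\top w')^2\,d\nu(w)\,d\nu(w').\tag{3}$$
We also write $\Delta(W)=\min\{L_\infty(W),\,d\,L_2(W)\}$.

**Lemma 1.** Let $u$ be uniform on the sphere. For every integer $p\ge1$,
$$\|\mathbb E_kw_k^{\otimes p}-\mathbb Eu^{\otimes p}\|\le C_pL_2(W),\qquad \mathbb E_{k,k'}(w_k^\top w_{k'})^{2p}\le C_p\big(L_2(W)^2+d^{-p}\big).$$
If $\Delta(W)\le1$, then $\mathbb E_k\min\{1,\sqrt d\,|w_k^\top z|\}\le C(\|z\|+\Delta(W))$ for all $z\in\mathbb R^d$.

*Proof.* The Taylor coefficients $b_p$ of $\kappa^2$ are positive and summable. Hence (3) equals $\sum_pb_p\|\int w^{\otimes p}d\nu\|^2$, which gives the first bound. The second follows because its left side is $\|\mathbb E_kw_k^{\otimes2p}\|^2$.

If $dL_2(W)\le1$, then $\|\mathbb E_kw_kw_k^\top\|\le C/d$, and the last bound follows from Cauchy–Schwarz. Otherwise $\Delta=L_\infty$. For a standard Gaussian $g$, the set $S=\{w:|w^\top g|\le\sqrt d\,w^\top z\}$ is a slice. The quantity $\Pr(w\in S)+\Pr(w\in-S)$ lies between $\frac12\min\{1,s\}$ and $s$, where $s=\sqrt d|w^\top z|$. Its uniform average is at most $\|z\|$, so its average over the units is at most $\|z\|+2L_\infty(W)$. ∎

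## 4 Main results

**Theorem 2 (Main, simplified).** Let $\delta,\delta'\in(0,1)$ and
$$n\ge C\Big(d+\frac md\log\frac e{\delta'}\Big).$$
There is a set $\mathcal G_W\subseteq\mathcal F_W$, independent of the sample and of relative volume at least $1-\delta'$, with the following property. With probability at least $1-e^{-c\sqrt d}-\delta$, all $W\in\mathcal G_W$ and all $v\in\{\pm1\}^n$ satisfy
$$L\le\frac{m^{57\ell}}n\Big\|\frac{\partial L}{\partial W}\Big\|^2,\tag{4}$$
$$\frac12\mathbb E(f(x)-y)^2\le\frac{m^{57\ell}}n\Big\|\frac{\partial L}{\partial W}\Big\|^2+C(C_W+Y)^2\sqrt{\frac{\log(e/\delta)}m}.\tag{5}$$

**Remark 1.** The width is optimal up to a constant, however the set is defined. No such set of relative volume greater than $1/2$ exists when $n<m/d$ or $n\le d$ (Proposition 8).

**Remark 2.** The set is explicit:
$$\mathcal G_W=\{W\in\mathcal F_W:\ \Delta(W)\le c,\ L_2(W)^2\le c\,d/m\}.$$
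In particular, $L_2(W)^2\le c^2\min\{d/m,d^{-2}\}$ suffices, and this can be checked from (3). Proposition 8 shows that both terms in the minimum are necessary.

**Theorem 3 (Main, general).** With probability at least $1-e^{-c\sqrt d}$, statements (a) and (b) hold simultaneously for all labels, all $n$, all $v$, and all $W$ with $\Delta(W)\le c$.

(a) If $L_2(W)^2\le c\,d/m$, then (4) holds.

(b) If $L_2(W)^2\le c/m$ and $W$ is critical, then $L=0$.

For weights fixed before the sample is drawn, the factor improves:

(c) If $L_2(W)^2\le\min\{c\,d/m,\ d^{-1/\ell}\}$, then with probability at least $1-1/m$, for all labels and all $v$,
$$L\le\frac{Cm}n\Big\|\frac{\partial L}{\partial W}\Big\|^2 .$$

**Remark 3.** The main theorem of [XLS17] is stated uniformly in $W$, with a factor $m^\beta/n$ and $\beta<1$. Two corrections are needed before comparing.

First, the columns of $D$ have norm at most $\sqrt n$. No bound valid for all labels can therefore have a factor below $m/(2n)$. Part (c) attains this order.

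Second, their concentration argument fixes $W$ before sampling. Their good set allows $L_2(W)^2$ of order $\sqrt{\log d/(nd)}$. By Proposition 8(b), for $d\le n\le d^3$ it contains weights with rank-deficient $D$ on every sample. Part (a) supplies the missing uniform theorem.

For fixed $W$, their lower bound on $s_m(D)^2/n$ subtracts a term of order $mL_2(W)\log d/\sqrt d$ from a quantity below one. It thus requires $L_2(W)^2=O(d/m^2)$. Part (c) allows $d/m$ whenever $m\ge d^{1+1/\ell}$, which is optimal by Proposition 8(a).

## 5 Analysis roadmap

By (1), parts (a) and (c) of Theorem 3 reduce to the following result.

**Theorem 4 (Smallest singular value).**

(a) With probability at least $1-e^{-c\sqrt d}$, every $W$ with $\Delta(W)\le c$ and $L_2(W)^2\le cd/m$ satisfies $s_m(D)^2\ge n\,m^{-56\ell}$.

(b) A fixed $W$ as in Theorem 3(c) satisfies $s_m(D)^2\ge cn$ with probability at least $1-1/m$.

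**Intuition.** For a fixed gate matrix and generic inputs, $D$ has full column rank exactly when $d\cdot\operatorname{rank}\Theta_I\ge|I|$ for all $I$ [SH17]. We prove a robust form of this condition for all diverse weights. If many columns of $\Theta$ lay near a $q$-dimensional subspace, a coarsely rounded sample of $O(q+d)$ units would witness it. There are only $e^{O((q+d)d)}$ such witnesses. Each input is exceptional for a given witness with probability $e^{-cd}$. So at most $O(q+d)$ columns can lie near the subspace, whatever the width.

We borrow random rounding from [L18], column sampling from [FKV04], and a trace norm argument from [F02]. Gaussian smoothing and the separation of vectors by sparsity follow ideas in [SST06, RV08].

**Outline.** Section 6 proves Theorem 4(a) and the optimality claims. Section 7 proves Theorem 2, and Section 8.1 proves Theorem 3(b). The appendices prove the three lemmas below and Theorem 4(b).

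## 6 Bounding the smallest singular value

**Lemma 5 (Large sets).** There are constants $\eta,c_1>0$ and an integer $C_1$ such that the following holds with probability at least $1-e^{-d}$. Suppose $1\le q\le m$, $\Delta(W)\le c_1$ and $qL_2(W)^2\le c_1$. Then for every gate matrix and every subspace $U\subseteq\mathcal H$ of dimension at most $q$,
$$\#\{i:\operatorname{dist}(\theta_i,U)^2\le\eta\}<C_1(q+d).$$

Every column of $\Theta_I$ is within $s_{q+1}(\Theta_I)$ of a subspace of dimension at most $q$. So Lemma 5 gives $s_q(\Theta_I)\ge\sqrt\eta$ whenever $|I|\ge C_1(q+d)$.

Put $K_0=\lfloor d/2\rfloor$. Let $\Xi_I$ be the matrix whose $k$-th row is $(\theta_{ki})_{i\in I}\otimes w_k$.

**Lemma 6 (Small sets).** Fix an integer $Q$. There is $\epsilon=\epsilon(Q)>0$ such that, for large $d$, the following hold with probability at least $1-e^{-c\sqrt d}$.

(i) All $\|g_i\|$ lie in $[\sqrt d/2,2\sqrt d]$. Also $\|\sum_ir_ig_i\|\ge m^{-2}\|r\|_\infty$ whenever $r$ has at most $K_0$ nonzero entries.

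(ii) For all $W$ with $\Delta(W)\le\epsilon$, all gate matrices, all $i$ and all $|I|\ge K_0$,
$$\|\theta_i\|^2\ge\frac1{4d},\qquad s_Q(\Theta_I)\ge\frac1d,\qquad\operatorname{rank}\Xi_I\ge Qd .$$

A *pattern* is a vector $(\sigma'(w^\top x_i))_{i\le m}$ with $w\neq0$. Let $G$ have rows $g_i^\top$. Put $B=26\ell+3$ and $\mathcal R=m^{-B}\mathbb Z^m\cap[-1,1]^m$.

**Lemma 7 (Small ball).** With probability at least $1-e^{-cd}$,
$$\|A\operatorname{diag}(r)G\|_F\ge m^{-5}s_q(A\operatorname{diag}(r))$$
for every $q\le m$, every $q\times m$ matrix $A$ whose rows are patterns, and every $r\in\mathcal R$ with at most $qd/(B+2)$ nonzero entries.

### 6.1 Proof of Theorem 4(a)

Work on the events of the three lemmas, with $Q=4C_1(B+2)$ and $\theta_{ki}=\sigma'(w_k^\top x_i)$. Define the seminorm
$$\gamma(r)=\Big(\mathbb E_k\Big\|\sum_ir_i\theta_{ki}g_i\Big\|^2\Big)^{1/2}\le m^2\|r\|_\infty .$$
Fix $r\in\mathcal R$ with $\|r\|_\infty=1$. Let $r_1^*\ge\dots\ge r^*_m$ be its sorted absolute values, and put $r^*_{m+1}=0$.

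**First, compare two scales.** Suppose $q\le m$, $K\le K'\le\min\{m,qd/(B+2)\}$, and $s_q(\Theta_I)\ge1/m$ for all $|I|=K$. We claim that
$$r_K^*\le m^{12}\big(\gamma(r)+r^*_{K'+1}\big).\tag{6}$$
Let $I$ index the $K$ largest entries of $r$, and let $\tilde r$ keep only the $K'$ largest. Discard the units with $\|\sum_i\tilde r_i\theta_{ki}g_i\|>m^2\gamma(\tilde r)$. They form a fraction at most $m^{-4}$, so setting their rows to zero changes $\Theta_I$ by at most $m^{-3/2}$ in norm.

Let $E$ be the span of the top $q$ right singular vectors of $\Theta_I$. For each unit vector $e\in E$, some retained row has inner product at least $1/(2m)$ with $e$ in absolute value. Choose $q$ retained rows whose projections onto $E$ span maximal volume, and let $A$ consist of the corresponding rows of $\Theta$. By Cramer's rule, every retained projection is a combination of the chosen ones with coefficients in $[-1,1]$. Therefore $s_q(A_I)\ge1/(2m\sqrt q)\ge m^{-2}$. Lemma 7 now gives
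$$m^{-7}r_K^*\le\|A\operatorname{diag}(\tilde r)G\|_F\le\sqrt q\,m^2\gamma(\tilde r)\le m^3\big(\gamma(r)+m^2r^*_{K'+1}\big),$$
which proves (6).

**Next, iterate.** Set $K_1=\min\{m,4C_1d\}$ and $K_{t+1}=\min\{m,\lceil\sqrt d\rceil K_t\}$ for $t\ge1$. The sequence reaches $m$ at some $T\le2\ell-1$.

For $(K_0,K_1)$, the hypothesis of (6) holds with $q=Q$ by Lemma 6. For $(K_t,K_{t+1})$ with $1\le t<T$, take $q=\lceil(B+2)K_{t+1}/d\rceil$. Then $C_1(q+d)\le K_t$ for large $d$, and $qL_2(W)^2\le(B+3)c\le c_1$. So the hypothesis holds by Lemma 5. The numbers $e_t=\gamma(r)+r^*_{K_t+1}$ thus satisfy $e_t\le m^{13}e_{t+1}$ and $e_T=\gamma(r)$.

To start the chain, let $\tilde r$ keep the $K_0$ largest entries, and pick $i$ with $|\tilde r_i|=1$. Lemma 6 gives $\gamma(\tilde r)\ge m^{-2}\|\theta_i\|\ge m^{-3}$, so $1\le m^5e_0$. It follows that $\gamma(r)\ge m^{-26\ell}$.

Rounding an arbitrary $r$ with $\|r\|_\infty=1$ to $\mathcal R$ changes $\gamma$ by at most $m^{2-B}$. Hence $\gamma(r)\ge\frac12m^{-26\ell}\|r\|_\infty$ for all $r\in\mathbb R^m$. Finally,
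$$\frac{\|Dr\|}{\sqrt n}=\gamma\big((r_i/\|g_i\|)_i\big)\ge\frac{m^{-26\ell}}{4\sqrt{dm}}\|r\|\ge m^{-28\ell}\|r\|.\qquad∎$$

### 6.2 Characterizing the discrepancy

If the units are drawn independently from a law $\mu$, each slice frequency has variance at most $1/(4n)$. Thus
$$\mathbb EL_2(W)^2\le L_2(\mu)^2+\frac1{4n}.\tag{7}$$
Slices have VC dimension $O(d)$, so uniform units also satisfy $\mathbb EL_\infty(W)\le C\sqrt{d/n}$. Changing one unit changes either discrepancy by at most $1/n$. By McDiarmid's inequality, uniform units satisfy, with probability at least $1-\delta'$,
$$L_2(W)^2\le\frac{C\log(e/\delta')}n,\qquad L_\infty(W)^2\le\frac{C(d+\log(e/\delta'))}n.\tag{8}$$

**Proposition 8 (Optimality).**

(a) If $m>d$, there is $W$ with $L_2(W)^2\le d/m$ and $L_\infty(W)\le Cd/\sqrt m$ such that $\operatorname{rank}D<m$ on every sample.

(b) For every sample and every $n$, there is $W$ with $L_2(W)^2\le d^{-2}+1/n$ such that $D$ has a zero column.

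(c) Suppose $n<m/d$ or $n\le d$. A fixed Borel subset of $\mathcal F_W$ of relative volume $p$ contains some $W$ with $\operatorname{rank}D<m$, with probability at least $p$.

*Proof.* (a) Draw $n=\lceil m/d\rceil-1\ge m/(2d)$ uniform units. By Markov's inequality, both discrepancy bounds hold with positive probability. The matrix $D$ has fewer than $m$ rows.

(b) Let $\mu$ be uniform on the equator $x_1^\perp\cap\mathbb S^{d-1}$. Let $V_p$ be the second moment of the density proportional to $\cos^p\phi$ on $[-\pi/2,\pi/2]$. It decreases in $p$. Integrating $(\cos^p)''=p(p-1)\cos^{p-2}-p^2\cos^p$ against $1$ and $\phi^2$ gives $V_{p-2}-V_p=2/p^2$. By (3),
$$L_2(\mu)^2=\frac{V_{d-3}-V_{d-2}}{4\pi^2}\le\frac1{2\pi^2(d-1)^2}<d^{-2}.$$
By (7), some $W$ on the equator satisfies the required bound strictly. Since $L_2$ is continuous, we can tilt all its units slightly so that $w_k^\top x_1<0$.

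(c) The case $n<m/d$ is immediate. For $n\le d$, let $\xi(W)$ be the normalized least-norm solution of the equations $w_k^\top\xi=-1$. It is defined for almost every $W$, and rotation invariance makes it uniform on the sphere. So $x_1$ belongs to the image of the set under $\xi$ with probability at least $p$. In that case some member of the set makes the first column of $D$ zero. ∎

These examples give spurious local minima. In (a) and (b) we may assume that no $w_k^\top x_i$ vanishes. Choose labels with $0\ne r\in\ker D$. Near $W$ the loss is a convex quadratic with zero gradient, so $W$ is a local minimum of positive loss.

Duplicating all units or changing $v$ preserves both the discrepancy and $\ker D$. With enough units of each sign, zero loss is attainable. Indeed, take generic weights $w'_k$ with full-rank $D$. On the sample, $\sigma((tw_k'+a_k)^\top x)-\sigma(t{w'_k}^\top x)=\sigma'({w_k'}^\top x)\,a_k^\top x$ for large $t$, and sums of these functions fit any labels.

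## 7 Final bound on generalization error

Under the uniform measure on $\mathcal F_W$, the unit directions are independent and uniform. By (8), the set in Remark 2 has relative volume at least $1-\delta'$. Theorem 3(a) gives (4) on this set.

Networks with $W\in\mathcal F_W$ lie in $C_W$ times the absolute convex hull of $\{\sigma(u^\top x):\|u\|\le1\}$. They are bounded by $C_W$ and have Rademacher complexity at most $2C_W/\sqrt m$. As in [BM02, XLS17], contraction and McDiarmid's inequality give, with probability at least $1-\delta$ and uniformly over this class,
$$\tfrac12\mathbb E(f(x)-y)^2\le L+C(C_W+Y)^2\sqrt{\log(e/\delta)/m}.$$
This proves (5) and Theorem 2. ∎

## 8 Discussions

### 8.1 Subgradients of the activation function

A trained unit can lie on $d-1$ kinks, each of which adds a free parameter to (2). Full rank of $D$ therefore does not exclude non-differentiable minima. Theorem 3(b) does. By (8), its hypotheses hold on a $1-\delta'$ fraction of $\mathcal F_W$ once $n\ge Cm\log(e/\delta')$.

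**Lemma 9.** Almost surely, whenever (2) holds for some $W$, some gate matrix and some $r$ with support $I$, we have $\operatorname{rank}\Xi_I\le|I|$.

*Proof.* Let $\Omega$ be the open set of tuples $Z=(z_i)_{i\in I}$ in which every subfamily of at most $d$ vectors is linearly independent. Almost surely the inputs have this property, so $Z^0=(r_ix_i)_{i\in I}\in\Omega$. Put
$$P_k=\{i\in I:w_k^\top x_i>0\},\qquad J_k=\{i\in I:w_k^\top x_i=0\}.$$
Then $|J_k|<d$. Let $\Pi_k(Z)$ be the projection onto $\{z_i:i\in J_k\}^\perp$, and define
$$\Gamma_k(Z)=\Pi_k(Z)\sum_{i\in P_k}z_i=\Pi_k(Z)\sum_{i\in I}\theta_{ki}z_i.$$
This map is smooth on $\Omega$ and depends only on $(P_k,J_k)$.

By (2), the last sum vanishes at $Z^0$. Hence $\Gamma_k(Z^0)=0$, and the differential there satisfies $w_k^\top d\Gamma_k(\dot Z)=\sum_i\theta_{ki}w_k^\top\dot z_i$. So the differential of $\Gamma=(\Gamma_k)_k$ at $Z^0$ has rank at least $\operatorname{rank}\Xi_I$.

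Up to repetition of components, there are finitely many possible maps $\Gamma$. By the implicit function theorem, their zeros of rank greater than $|I|$ are covered by countably many manifolds of dimension $|I|(d-1)-1$. The images of these manifolds under the maps $Z\mapsto(\pm z_i/\|z_i\|)_i$ are null in $(\mathbb S^{d-1})^I$. Almost surely, for every $I$, the inputs avoid them. ∎

*Proof of Theorem 3(b).* Work on the events of Lemmas 5, 6 and 9, with $Q\ge4C_1$. Suppose the residual has support $I\neq\emptyset$.

If $|I|\le d$, linear independence and (2) force $\theta_i=0$ for $i\in I$. This contradicts Lemma 6. So $|I|>d$, and the column space $U\subseteq\mathcal H$ of $\Xi_I$ satisfies
$$4C_1d\le\dim U\le|I|.$$

Write the orthogonal projection onto $U$ as $(\Pi a)_k=\mathbb E_{k'}\Pi_{kk'}a_{k'}$. Then $\mathbb E_{k,k'}\Pi_{kk'}^2\le|I|$ and $\theta_{ki}w_k=\mathbb E_{k'}\Pi_{kk'}\theta_{k'i}w_{k'}$ for $i\in I$. Taking the inner product with $w_k$ gives
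$$\theta_{ki}=\mathbb E_{k'}\,\Pi_{kk'}\,(w_k^\top w_{k'})\,\theta_{k'i}.\tag{9}$$
Let $\tau^2=\eta/(8C_1)$ and $b_k=\mathbb E_{k'}|\Pi_{kk'}|\,\mathbb 1[|w_k^\top w_{k'}|>\tau]$. Cauchy–Schwarz and Lemma 1 give, for small $c$ and large $d$,
$$\mathbb E_kb_k\le C\tau^{-j}\sqrt{m\,(L_2(W)^2+d^{-j})}\le\eta/4 .$$
Let $A$ be the operator on $\mathcal H$ with kernel $\Pi_{kk'}(w_k^\top w_{k'})\,\mathbb 1[|w_k^\top w_{k'}|\le\tau]\,\mathbb 1[b_k\le1]$. By (9), $|\theta_{ki}-(A\theta_i)_k|\le\min\{b_k,1\}$. Hence $\|\theta_i-A\theta_i\|^2\le\eta/4$.

Moreover $\|A\|_{HS}^2\le\tau^2|I|$. For $q=\lfloor|I|/(2C_1)\rfloor$ this gives $s_{q+1}(A)^2\le\eta/4$. All columns $\theta_i$ with $i\in I$ are therefore within $\sqrt\eta$ of one subspace of dimension at most $q$. Since $C_1(q+d)\le|I|$ and $qL_2(W)^2\le c\le c_1$, this contradicts Lemma 5. ∎

### 8.2 Remaining gaps

The exponent $57\ell$ is not optimized, and we do not know the best uniform factor. For non-differentiable minima, the threshold for $L_2(W)^2$ alone lies between constant multiples of $\min\{1/m,d^{-2}\}$ and $\min\{d/m,d^{-2}\}$. These agree only for $m=O(d^2)$. We do not show that gradient descent preserves diversity.

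## 9 Conclusion

Small discrepancy certifies that a stationary point is a global minimum, even when the weights depend arbitrarily on the sample. For points of zero gradient, the sharp squared $L_2$ discrepancy is of order $\min\{d/m,d^{-2}\}$. A data-independent certificate covering most weights exists exactly from width of order $m/d+d$.

## A Large sets of inputs: proof of Lemma 5

Let $a>0$ be the coefficient of $t^j$ in $\kappa$. We choose constants in the following order: $\eta$ small in terms of $a$, then $h=\eta^2$, then $\rho$ a small multiple of $h^2$, and finally $c_1$ sufficiently small.

Given $q$, put $p=\lceil q/\eta\rceil$ and $N=40(p+d)$. Equip $\mathbb R^N$ with the averaged inner product. Let $\Lambda$ consist of the points of $(\rho/\sqrt d)\mathbb Z^d$ with norm in $[1/2,2]$. Comparing volumes gives $|\Lambda|\le(C/\rho)^d$. Write $\hat u=u/\|u\|$, and call $(u_1,\dots,u_N)\in\Lambda^N$ *regular* if
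$$\frac p{N^2}\sum_{b,b'}(\hat u_b^\top\hat u_{b'})^{2j}\le\frac14,\qquad\sup_{\|z\|\le\rho}\frac1N\sum_b\min\{1,\sqrt d|u_b^\top z|\}\le h^2.\tag{10}$$
For such a tuple let $s(x)=(\sigma'(u_b^\top x))_b$, and let $\beta_h(x)$ be the fraction of $b$ with $\sqrt d|u_b^\top x|\le h$. Given a subspace $V\subseteq\mathbb R^N$ of dimension at most $p$, call $x$ *exceptional* if
$$\operatorname{dist}(s(x),V)^2<a/16\quad\text{or}\quad\beta_h(x)>\eta.$$

**Step 1: exceptional points have measure at most $e^{-c_2d}$.** All Taylor coefficients of $\kappa$ are nonnegative. Hence $\mathbb Es(x)s(x)^\top\succeq aK$, where $K_{bb'}=(\hat u_b^\top\hat u_{b'})^j$. By (10),
$$\mathbb E\operatorname{dist}(s(x),V)^2\ge a\big(1-\sqrt p\,\|K\|_F/N\big)\ge a/2.$$
The squared distance is at most one, so it is at least $a/4$ with probability at least $a/4$. Also $\mathbb E\beta_{2h}\le Ch$, so $\Pr(\beta_{2h}>\eta/2)\le C\eta\le a/8$. Thus the set
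$$\mathcal A=\{x':\operatorname{dist}(s(x'),V)^2\ge a/4,\ \beta_{2h}(x')\le\eta/2\}$$
has measure at least $a/8$.

Suppose $x'\in\mathcal A$ and $\|x-x'\|\le\rho$. By (10), all but a fraction $\eta/2+h\le\eta$ of the indices satisfy both $\sqrt d|u_b^\top x'|>2h$ and $\sqrt d|u_b^\top(x-x')|\le h$. Therefore $\beta_h(x)\le\eta$ and $\|s(x)-s(x')\|\le\sqrt\eta\le\sqrt a/4$. So $x$ is not exceptional. By concentration on the sphere, the $\rho$-neighbourhood of $\mathcal A$ misses measure at most $e^{-c_2d}$.

**Step 2: a union bound.** For $J\subseteq[m]$, let $V_J=\operatorname{span}\{s(x_i):i\in J\}$. Put $M=C_2N$ for a large integer $C_2$. Consider the event that, for some regular tuple and some $|J|\le p$, at least $M$ inputs outside $J$ are exceptional for $V_J$. Conditioning on the inputs in $J$ bounds its probability by
$$(C/\rho)^{Nd}(m+1)^p\,m^Me^{-c_2dM}\le e^{-Nd}.$$
With probability at least $1-e^{-d}$, this event occurs for no $q\le m$. Fix such a sample.

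**Step 3: sampling and rounding the units.** Let $W,\Theta,U$ be as in the lemma, and let $I$ be the set being counted. We may assume $I\ne\emptyset$. Draw $k_1,\dots,k_N$ independently and uniformly from $[n]$. Round each coordinate of $w_{k_b}$ independently and without bias to a neighbouring multiple of $\rho/\sqrt d$. This gives $u_b=w_{k_b}+\xi_b\in\Lambda$. For fixed $z$, independence and Hoeffding's inequality give
$$\mathbb E(\xi_b^\top z)^2\le\rho^2\|z\|^2/d,\qquad\mathbb E(\xi_b^\top z)^{2j}\le C\|z\|^{2j}d^{-j}.$$

For $b\ne b'$, write $u_b^\top u_{b'}=w_{k_b}^\top w_{k_{b'}}+\xi_b^\top w_{k_{b'}}+u_b^\top\xi_{b'}$. By Lemma 1, the first quantity in (10) has expectation at most
$$p/N+Cp\,(L_2(W)^2+d^{-j})\le1/20.$$
By Lemma 1, symmetrization and contraction, the second has expectation at most
$$C(\rho+c_1)+\rho^2+4\rho\sqrt{d/N}\le h^2/5.$$
So the tuple is regular with probability at least $3/5$.

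Let $\tilde\theta_i$ and $\tilde U$ be the restrictions of $\theta_i$ and $U$ to the sampled coordinates. Put
$$\epsilon_i=\operatorname{dist}(\tilde\theta_i,\tilde U)^2+\tfrac1N\#\{b:\sqrt d|\xi_b^\top x_i|>h\}.$$
For $i\in I$ we have $\mathbb E\epsilon_i\le\eta+\rho^2/h^2\le2\eta$. We can therefore fix a regular outcome in which the average of $\epsilon_i$ over $I$ is at most $4\eta$.

Let $I'=\{i\in I:\epsilon_i\le8\eta,\ \beta_h(x_i)\le\eta\}$. Step 2 with $J=\emptyset$ gives $|I'|\ge|I|/2-M$. The vectors $s(x_i)$ and $\tilde\theta_i$ agree at every coordinate with $\sqrt d|u_b^\top x_i|>h\ge\sqrt d|\xi_b^\top x_i|$. Hence
$$\operatorname{dist}(s(x_i),\tilde U)^2\le2(\epsilon_i+\beta_h(x_i))\le18\eta\qquad(i\in I').$$

**Step 4: replacing $\tilde U$ by some $V_J$.** Suppose $I'\ne\emptyset$. Let $(\lambda_t,e_t)$ be the eigenpairs, in decreasing order, of the second moment operator of $s(x_i)$ for $i$ uniform in $I'$. Then $\sum_{t>q}\lambda_t\le18\eta$.

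Draw a multiset $J$ of $p$ independent uniform elements of $I'$. For $\lambda_t>0$, the vector $(p\lambda_t)^{-1}\sum_{i\in J}\langle s(x_i),e_t\rangle s(x_i)$ lies in $V_J$. It has mean $e_t$ and total variance at most $1/(p\lambda_t)$. So for some $J$,
$$\frac1{|I'|}\sum_{i\in I'}\operatorname{dist}(s(x_i),V_J)^2=\sum_t\lambda_t\operatorname{dist}(e_t,V_J)^2\le\frac qp+18\eta\le19\eta.$$
Since $38\eta<a/16$, at least half of $I'$ is exceptional for $V_J$. Step 2 gives $|I'|\le2(M+p)$. Consequently $|I|\le6M+4p<C_1(q+d)$ for a suitable $C_1$. ∎

## B Small sets of inputs: proof of Lemma 6

In this appendix $C$ is an absolute constant.

**The sample.** The norm bounds in (i), and the bounds $|x_i^\top x_{i'}|\le d^{-1/4}$ for $i\ne i'$, hold with probability at least $1-e^{-c\sqrt d}$. A given $g_i$ is within $m^{-2}$ of the span of $K_0-1$ given others with probability at most $m^{-d}$. There are at most $m^{d/2}$ such choices, which proves (i).

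For $|I|=K_0$, the row submatrix $G_I$ has norm at most $3\sqrt d$ with probability at least $1/2$. By Gaussian isoperimetry, it is within Frobenius distance $2\sqrt{d\log m}$ of a matrix of norm at most $3\sqrt d$, except with probability $m^{-2d}$. Take a union bound and normalize the rows. Every such $X_I=(x_i^\top)_{i\in I}$ then decomposes as
$$X_I=X'+X'',\qquad\|X'\|\le6,\qquad\|X''\|_F\le4\sqrt{\log m}.\tag{11}$$
Singular values and ranks increase with $I$, so in (ii) we may pass to subsets.

**Case $L_\infty(W)\le\epsilon$.** Take $|I|=Q$. Every equator is a slice $S_{x,-x}$, and so contains at most a fraction $\epsilon$ of the units. Thus $|\langle\theta_i,\theta_{i'}\rangle-\kappa(x_i^\top x_{i'})|\le3\epsilon$. The Gram matrix of $\Theta_I$ is within $CQ(\epsilon+d^{-1/4})$ of $\frac14(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. Its eigenvalues are therefore at least $1/8$, which gives the first two claims.

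Discard the units orthogonal to some $x_i$ with $i\in I$. Group the others by their row of $\Theta_I$, and discard the groups of mass at most $\epsilon$. This changes the Gram matrix by at most $Q(Q+2^Q)\epsilon<1/8$, so the remaining rows span $\mathbb R^Q$. Each remaining group is too large to lie in an equator, so its weights span $\mathbb R^d$. Hence $\operatorname{rank}\Xi_I=Qd$.

**Case $L_2(W)\le\epsilon/d$.** Take $|I|=K_0$ and put $t_{ki}=w_k^\top x_i$. Lemma 1 gives $|\mathbb E_kt_{ki}|\le C\epsilon/d$ and $\|\mathbb E_kw_kw_k^\top-\mathrm{Id}/d\|\le C\epsilon/d$. Therefore
$$\|\theta_i\|^2\ge\mathbb E_k\sigma(t_{ki})\ge\tfrac12\mathbb E_k(t_{ki}^2+t_{ki})\ge\frac1{4d}.$$
Next, $\|\sum_{i\in I}x_i^{\otimes4}\|^2\le d$. By Lemma 1, for large $d$,
$$\mathbb E_k\sum_{i\in I}t_{ki}^2\ge\frac13,\qquad\mathbb E_k\sum_{i\in I}t_{ki}^4\le\frac{3K_0}{d^2}+\frac{C\epsilon}{\sqrt d}\le\frac{2C\epsilon}{\sqrt d}.$$
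Hölder's inequality yields $\mathbb E_k\sum_i|t_{ki}|\ge d^{1/4}/(C\sqrt\epsilon)$. Note that $\theta_{ki}t_{ki}=(|t_{ki}|+t_{ki})/2$. Replacing $t_{ki}$ by $t'_{ki}=(X'w_k)_i$ changes $\mathbb E_k\sum_i\theta_{ki}t_{ki}$ by at most $\sqrt{K_0}\sqrt{2/d}\,\|X''\|_F$. By (11), for large $d$,
$$\mathbb E_k\sum_{i\in I}\theta_{ki}t'_{ki}\ge\frac{d^{1/4}}{C\sqrt\epsilon}.\tag{12}$$

As a map into $\mathcal H$, the matrix $(t'_{ki})$ has norm at most $C/\sqrt d$. So (12) forces the trace norm of $\Theta_I$ to be at least $d^{3/4}/C$. That trace norm is at most $Q\sqrt d+d\,s_Q(\Theta_I)$. This gives $s_Q(\Theta_I)\ge1/d$ for large $d$.

Finally, let $\Psi$ have rows $X'w_k\otimes w_k$, and view $\Psi$ and $\Xi_I$ as maps into $\mathcal H$. Their Hilbert–Schmidt inner product is the left side of (12). Their Schatten norms satisfy
$$\|\Xi_I\|_{S_2}\le\sqrt d,\qquad\|\Psi\|_{S_4}^4\le\|X'\|^4\,\mathbb E_{k,k'}(w_k^\top w_{k'})^4\le C/d^2.$$
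By Hölder's inequality, the inner product is at most
$$(\operatorname{rank}\Xi_I)^{1/4}\|\Xi_I\|_{S_2}\|\Psi\|_{S_4}\le C(\operatorname{rank}\Xi_I)^{1/4}.$$
Hence $\operatorname{rank}\Xi_I\ge d/(C\epsilon^2)\ge Qd$ for small $\epsilon$. ∎

## C Smoothing the inputs: proof of Lemma 7

Write $g_i=g_i^0+z_i/m$, with independent $g_i^0\sim N(0,(1-m^{-2})\mathrm{Id})$ and $z_i\sim N(0,\mathrm{Id})$. Let $\mathcal N$ be a $(1/m)$-net of the sphere with at most $(3m)^d$ points. Let $\mathcal P$ consist of the binary vectors that, for some $u\in\mathcal N$, agree with $\sigma'(u^\top g_i^0)$ at every $i$ with $|u^\top g_i^0|>4\sqrt d/m$. This family depends only on the $g_i^0$, and
$$\mathbb E|\mathcal P|\le(3m)^d(1+4\sqrt d/m)^m\le(3m)^de^{4\sqrt d}.$$
With probability at least $1-e^{-cd}$, we have $|\mathcal P|\le m^{2d}$ and $\|g_i\|,\|z_i\|\le2\sqrt d$ for all $i$. Then $\mathcal P$ contains every pattern, because $|w^\top g_i-u^\top g_i^0|\le4\sqrt d/m$ when $\|w-u\|\le1/m$.

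Condition only on the $g_i^0$, with $|\mathcal P|\le m^{2d}$. Fix $A\in\mathcal P^q$ and $r$. Let $V$ hold the top $q$ right singular vectors of $A\operatorname{diag}(r)$. Then
$$\|A\operatorname{diag}(r)G\|_F\ge s_q(A\operatorname{diag}(r))\,\|V^\top G\|_F.$$
The $qd$ entries of $V^\top G$ are independent Gaussians of variance $m^{-2}$. Thus $\Pr(\|V^\top G\|_F\le m^{-5})\le m^{-4qd}$.

There are at most $m^{2qd}$ choices of $A$, and at most $(m(2m^B+1))^{qd/(B+2)}\le m^{qd}$ choices of $r$. The union bound contributes $\sum_{q\ge1}m^{-qd}\le2m^{-d}$. ∎

## D Fixed weights: proof of Theorem 4(b)

Let $\Phi(x)=(\sigma'(w_k^\top x))_k\otimes x\in\mathcal H\otimes\mathbb R^d$. The Gram matrix of the $\Phi(x_i)$ is $D^\top D/n$. The operator $T=\mathbb E\Phi\Phi^*$ has trace at most one.

Put $R=C_3m$ for a large integer $C_3$. Let $P$ project away from the top $R$ eigenvectors of $T$, and set $\phi=P\Phi$. Then $\mathbb E\phi\phi^*\preceq\mathrm{Id}/R$. It suffices to bound from below the Gram matrix of the vectors $\phi_i=\phi(x_i)$.

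**Step 1: the projection keeps constant mass.** By homogeneity, $T$ is unchanged if $x$ is replaced by $g/\sqrt d$. Let $T'\preceq T$ be the contribution of Hermite degree $j+1$. Let $\beta$ be the corresponding normalized Hermite coefficient of $\sigma$, which is nonzero because $j+1$ is even.

Since $\sigma'(w^\top g)g=\nabla_w\sigma(w^\top g)$, the block of $T'$ at unit vectors $w,w'$, with $t=w^\top w'$, is
$$\frac{\beta^2}d\nabla_w\nabla_{w'}^\top\frac{(w^\top w')^{j+1}}{\|w\|^j\|w'\|^j}=\frac{\beta^2}d\big((j+1)t^j\,\mathrm{Id}+M\big),$$
where
$$M=j(j+1)\big(t^{j-1}w'w^\top-t^jww^\top-t^jw'w'^\top\big)+j^2t^{j+1}ww'^\top .$$
Thus $\operatorname{tr}T'=\beta^2(j+1-j/d)\ge\beta^2$. By Lemma 1, $\|T'\|_{HS}^2\le C(L_2(W)^2/d+d^{-j-1})$. If $c$ is small in terms of $C_3$, then
$$\mathbb E\|\phi\|^2\ge\operatorname{tr}T'-\sqrt R\,\|T'\|_{HS}\ge\beta^2/2 .$$

**Step 2: concentration.** Put $h=d^{-1/(8\ell)}$. Lemma 1 gives $\|\mathbb E_kw_kw_k^\top\|\le Ch^4$. Let $\psi$ clip a real number to $[0,1]$, and define
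$$\Phi'(x)=\big(\psi(\sqrt d\,w_k^\top x/h)\big)_k\otimes x,\qquad e(x)=\big\|\big(\psi(2-\sqrt d\,|w_k^\top x|/h)\big)_k\big\|_{\mathcal H}.$$
Both are $Ch\sqrt d$-Lipschitz on the sphere. Also $\|\Phi-\Phi'\|\le e$ and $\mathbb Ee^2\le Ch$. For a fixed operator $A$, apply concentration on the sphere to $e$ and to $\|A\Phi'\|$. Except with probability $\pi_0=4e^{-c/h}$,
$$\big|\,\|A\Phi\|-\mathbb E\|A\Phi\|\,\big|\le\zeta\|A\|,\qquad\zeta=C\sqrt h.$$
Put $\alpha=\beta^4/16$, and note that $\mathbb E\|\phi\|\ge\mathbb E\|\phi\|^2$. For each fixed $S\succeq0$, except with probability $2\pi_0$,
$$\|\phi\|^2\ge\alpha,\qquad\phi^*S\phi\le\frac{2\operatorname{tr}S}R+2\zeta^2\|S\|.\tag{13}$$

**Step 3: resolvent entries.** Fix $\lambda\in[-\zeta,\alpha/4]$. Let $K_t$ now denote the Gram matrix of $\phi_1,\dots,\phi_t$. The events $\mathcal E_t=\{K_t\succeq(\lambda+\zeta)\mathrm{Id}\}$ decrease in $t$. On $\mathcal E_t$ put $H_t=(K_t-\lambda)^{-1}$.

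For $i\le t$, let $F$ have columns $\phi_{i'}$ with $i'\le t$ and $i'\neq i$. Put $H=(F^*F-\lambda)^{-1}$ and $a_b=\phi_i^*FH^{b+1}F^*\phi_i$. On $\mathcal E_t$, the Schur complement formula gives, for $|z|<\zeta$,
$$\big((K_t-\lambda-z)^{-1}\big)_{ii}=\Big(\|\phi_i\|^2-\lambda-z-\sum_{b\ge0}a_bz^b\Big)^{-1}.\tag{14}$$

Whenever $F^*F\succeq(\lambda+\zeta)\mathrm{Id}$, apply (13) conditionally on $F$ to $S=FHF^*$. The nonzero eigenvalues of $S$ are those of $\mathrm{Id}+\lambda H$. So outside an event $\mathcal B$ of probability at most $2m^2\pi_0$, all such pairs $(i,t)$ satisfy
$$\|\phi_i\|^2\ge\alpha,\qquad a_0\le2(m+\operatorname{tr}H)/R+4\zeta .$$

We claim that on $\mathcal E_t\setminus\mathcal B$, every $i\le t$ has $a_0\le\alpha/4$, and hence $(H_t)_{ii}\le2/\alpha$. By induction on $t$ and eigenvalue interlacing,
$$\operatorname{tr}H\le\operatorname{tr}H_t\le\operatorname{tr}H_{t-1}+1/\zeta\le2m/\alpha+m.$$
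Thus $a_0\le8m/(\alpha R)+4\zeta\le\alpha/4$ for large $C_3$ and $d$, as claimed.

**Step 4: a high moment.** Let $p=48\ell^2$. On $\mathcal E_t\setminus\mathcal B$, Hölder's inequality gives $a_b\le a_0^{1-b/p}a_p^{b/p}\le a_p^{b/p}$ for $1\le b\le p$. Taking the coefficient of $z^p$ in (14) yields
$$(H_t^{p+1})_{ii}\le C_4(1+a_p),$$
where $C_4\ge1$ depends only on $\alpha$ and $p$. For $i=t$, on $\mathcal E_{t-1}$,
$$\mathbb E[a_p\mid\phi_1,\dots,\phi_{t-1}]\le\frac{\operatorname{tr}(H_{t-1}^p+\lambda H_{t-1}^{p+1})}R\le\frac{m+2\operatorname{tr}H_{t-1}^{p+1}}R .$$

Let $u_t=\mathbb E[\operatorname{tr}H_t^{p+1};\mathcal E_t]$, with $u_0=0$. The event $\mathcal B$ contributes at most $2m^3\zeta^{-p-1}\pi_0\le1$. By exchangeability, for $C_3\ge4C_4$,
$$u_t\le C_4m\Big(1+\frac{m+2u_{t-1}}R\Big)+1\le2C_4m+\frac{u_{t-1}}2 .$$
So $u_m\le4C_4m$, and Markov's inequality gives
$$\Pr\big(\lambda_{\min}(K_m)\in[\lambda+\zeta,\lambda+2\zeta]\big)\le4C_4m(2\zeta)^{p+1}.$$
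At most $1/\zeta$ such intervals cover $[0,\alpha/4]$. Since $\zeta^p\le Cd^{-3\ell}\le Cm^{-3}$, their total probability is at most $1/m$. Outside this event, $s_m(D)^2\ge\alpha n/4$. ∎
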